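# On Specifying Padded Boolean Circuits by Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A labelled sample specifies a function within a class if it is consistent with no other member of the class. We study specification for Boolean circuits of a given size, with arbitrary two-input gates and no restriction on depth or wiring. We show that any circuit with $n$ inputs and $s$ gates can be padded in polynomial time, using $O(n+s)$ auxiliary inputs, to a single-output circuit of size $m=\Theta(n+s)$. The padded function $F$ has the original function as a restriction, and it is *isolated*: every other function with a circuit of size at most $m$ differs from $F$ on a constant fraction of all inputs. It follows that $O(m\log m)$ uniformly random examples specify $F$ in this class, with high probability. We prove that every function in the class needs $\Omega(m\log m)$ examples, however they are chosen. We also determine the effect of allowing $r$ spare gates, for $r$ between 1 and the number of inputs of $F$. The nearest other function is then at distance $2^{-\Theta(r)}$, and polynomially many examples suffice to specify $F$ exactly when $r=O(\log m)$.

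## 1 Introduction

The theory of teaching [3, 9, 20] asks how many labelled examples leave a consistent learner no choice but to be exactly right. Anthony, Brightwell and Shawe-Taylor [3] studied this question for a single threshold unit, and suggested that other classes of Boolean functions be analysed in the same way. Here we take up general Boolean circuits. These present two difficulties: a circuit can misbehave on a tiny set of inputs, and little is known about the smallest circuits for a given function. Our main result is that both difficulties disappear when a circuit is padded, with auxiliary inputs, to a constant multiple of its size. After this padding the examples need not even be chosen by a teacher.

### 1.1 Definitions

Let $H$ be a set of Boolean functions on $\{0,1\}^N$ and let $t\in H$. A set of examples *specifies* $t$ in $H$ if each other member of $H$ disagrees with $t$ on at least one of them. The smallest size of such a set is the *specification number* $\sigma_H(t)$. The *testing dimension* $\tau(H)$, introduced in [19], is the largest $k\le 2^N$ such that every labelling of every $k$ examples is consistent with some member of $H$.

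Our circuits have one output. Each gate has two inputs, may compute any of the sixteen binary functions, and has unrestricted fan-out. The *size* of a circuit is its number of gates. We write $H(N,m)$ for the set of functions of $N$ variables with circuits of size at most $m$. The *distance* between two functions is the fraction of inputs on which they differ. Sums of Boolean values are taken modulo 2, and $\log$ denotes the logarithm to base 2.

### 1.2 Overview

Section 2 proves the main result, Theorem 2.2. From any circuit we construct a padded circuit, of linear size $m$, computing a function $F$ of $N=\Theta(m)$ variables. A circuit with at most $m+r$ gates which is within distance $2^{-K(r+1)}$ of $F$ must compute $F$ exactly. Here $K$ is an absolute constant, and nothing is assumed about the competing circuit except its size.

The padding places a small *probe* on both branches wherever a signal is duplicated. A counting argument shows that any good approximation to $F$ must spend nearly all its gates on reading the inputs and reproducing these probes. The probes then reveal the values on its internal wires. Finally, we show that its errors are polynomials of degree $O(r+1)$ in suitable co-ordinates, and so cannot be rare without being absent.

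Section 3 draws the consequences for specification. With high probability, $O(m\log m)$ random examples specify $F$ in $H(N,m)$, and a constant fraction of their labels may even be wrong. We then show that this space has testing dimension $\Omega(m\log m)$. Thus $F$ is, to within a constant factor, as easy to specify as any function in its space.

### 1.3 Related Work

For threshold functions of $n$ variables, the specification number lies between $n+1$ and $2^n$, and it was shown in [3] to be at most $n^2$ on average. The average is now known to be $2n-o(1)$, by work of Anthony [2] and Xie [21]. The conjecture of [3] about which functions attain $n+1$ was refuted by Lozin *et al.* [16].

For circuits, Back de Luca and Fountoulakis [4] showed that a very small excess of capacity, such as one extra threshold gate, can make exponentially many examples necessary. Lipton and Young [15] obtained small samples which rule out all circuits substantially smaller than the target, but this says nothing about circuits of the same size. Teaching with a trusted size bound was studied by Jackson and Tomkins [13].

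Adding control inputs to make a circuit testable is an old technique, as is observing a wire along a sensitised path; see Hayes [11]. Baig *et al.* [5] give compilers, using extra inputs and outputs, whose circuits can be tested for tampering on all their wires. In such work the faulty circuit keeps the layout of the correct one. Ours may be built in an entirely different way.

Our analysis by fan-out-free pieces has precedents. Ilango [12], and Carmosino, Dang and Jackman [7], describe how added variables sit inside optimal circuits. Fan, Li and Yang [8] combine fan-out-free paths with two-variable restrictions to bound the size of pseudorandom functions. We know of no earlier construction which isolates an extension of an arbitrary circuit from all other functions of no greater complexity.

We shall use the following general bound, which is Proposition 1.2 of [3].

**Proposition 1.1** *Every $t\in H$ satisfies $\sigma_H(t)\ge\tau(H)$.* □

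## 2 Isolating a Circuit

### 2.1 Introduction

We begin with the effect of spare gates. The argument is the familiar one by disjoint sets of errors, as in [3, 4].

**Proposition 2.1** *Let $t\in H(N,m)$ and $1\le r\le N$. Then $H(N,m+r)$ contains a function at distance $2^{-r}$ from $t$, and the specification number of $t$ in this space is at least $2^r$.*

**Proof:** With $r$ further gates we can add to $t$, modulo 2, the indicator of any assignment to the first $r$ variables. The resulting $2^r$ functions differ from $t$ on disjoint sets, each of measure $2^{-r}$. □

After padding, no circuit can do better than this, apart from the constant in the exponent.

**Theorem 2.2 (Isolation Result)** *There are an absolute constant $K$ and a polynomial-time algorithm with the following properties. Given a circuit with $n\ge1$ inputs and $s$ gates computing $f$, the algorithm produces a circuit with $N=\Theta(n+s)$ inputs and $m=\Theta(n+s)$ gates, where $m\ge 12N/11-1$. The function $F$ computed by this circuit satisfies:*

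*(i) an assignment to the $N-n$ auxiliary inputs, supplied by the algorithm, restricts $F$ to $f$;*

*(ii) no circuit with fewer than $m$ gates computes $F$;*

*(iii) for every integer $r\ge0$, every member of $H(N,m+r)$ other than $F$ is at distance more than $2^{-K(r+1)}$ from $F$.*

The rest of this section is the proof. All implied constants are absolute and independent of $K$, which is taken to be sufficiently large.

### 2.2 The construction

Replace each gate of the given circuit by between one and three AND gates, allowing wires and the output to be negated. (A gate may read the same node twice.) Let $s'$ be the resulting number of gates.

For each node, input or gate, with $\varphi$ outgoing wires, take a sequence of *splits* numbered $1,\dots,2\varphi+1$. We call this the *comb* of the node. Two *branches* leave each split, a *side* branch and a *forward* branch. They are connected as follows.

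- The forward branch of each split but the last feeds the next split of the comb.
- The side branches of the even splits stand for the $\varphi$ wires. Each feeds the first split in the comb of the gate which its wire enters. Two branches feeding the same split are *partners*.
- The remaining $\varphi+2$ branches are *taps*. They feed no split.

Each branch $e$ has five new variables $p_e,q_e,a_e,v_e,b_e$. It receives the value $g_e$ of the split which it leaves, and uses five gates to compute

$$
w_e=\big((g_e\vee p_e)\wedge q_e\big)+a_e,\qquad t_e=w_ev_e+b_e. \tag{1}
$$

The first split in the comb of an input $x_i$ has value $x_i$. A split fed by one branch $e$ has value $t_e$, and a split fed by partners $e,e'$ has value $t_et_{e'}$. The output is

$$
F=\sum_{e\text{ a tap}}t_e .
$$

We call $(g_e\vee p_e)\wedge q_e$ the *probe* of $e$. The variables $p_e,q_e$ are *controls*, and all other variables, including the $x_i$, are *data variables*. The probe is *transparent* if $p_e=0$ and $q_e=1$, when it passes on $g_e$. It is *clamped* if $p_e=1$, when it passes on $q_e$.

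There are $\mu=5s'+n$ splits, $2\mu$ branches and $4s'+2n$ taps. Hence

$$
N=n+10\mu,\qquad m=10\mu+s'+(4s'+2n-1)=N+\mu-1. \tag{2}
$$

Since $N\le11\mu$, these numbers are as stated in the theorem.

To recover $f$, make all probes transparent and put every $b_e=0$. Put $v_e=1$ on all branches other than taps, and on one tap in the comb of the output node. Put $v_e=0$ on the other taps, and use the $a_e$ to supply the negations. This proves (i).

It is convenient to describe an input by its *co-ordinates*

$$
x_i,\quad p_e,\quad q_e,\quad w_e,\quad v_e,\quad t_e .
$$

Equations (1) recover $a_e$ and $b_e$ from these, so the change from variables to co-ordinates is a bijection of $\{0,1\}^N$. Every variable, every $g_e$, every probe, and $F$ itself, is a polynomial of degree at most 4 in the co-ordinates, over the field of two elements.

### 2.3 Local tests

A *context of order $k$* is a set of inputs obtained by fixing $k$ co-ordinates, so it has measure $2^{-k}$. It is *plain* if its only conditions on controls are that certain probes be transparent. The *restriction of a function to $Y$ at $\xi$* is obtained by letting the variables in $Y$ vary while all other variables keep their values at the input $\xi$. Thus contexts fix co-ordinates, but restrictions vary variables.

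The *destination* of a branch, and of each of its five variables, is the split which it feeds, or the output if it is a tap. The destination of $x_i$ is the first split of its comb. A *route* from a split is a directed path of branches ending with a tap. The only route from the output is the empty one.

Each branch $e$ begins a *standard route*. If $e$ is a tap, this is $e$ alone. If $e$ feeds an odd split, we continue by the side tap of that split. If $e$ feeds an even split, we continue by its forward branch and then the next side tap.

**Lemma 2.3** *Let $j$ be a split, and let $B$ be a set of at most two branches, other than the pair leaving $j$. Then some route from $j$, with at most five branches, avoids $B$.*

**Proof:** The standard routes of the two branches leaving $j$ are disjoint, so we may suppose that each contains one member of $B$. On one of them, $P$, this member is not the first branch. Let $j'$ be the split which it leaves. Follow $P$ to $j'$, and continue by the standard route of the other branch leaving $j'$.

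We check that this misses the other standard route $Q$ from $j$. If $j$ is odd, then $Q$ is a single tap leaving $j$. If $j$ is even, then $Q$ consists of a branch leaving $j$ and a tap outside the comb of $j'$. In this case $j'$ is odd and we leave it by its forward branch, so we stay in its comb. □

All routes below have at most five branches. To *open* a route, we do three things for each branch $e$ on it: we make $e$ transparent with $v_e=1$; we fix $t_{e'}=1$ for its partner $e'$, if any; and we fix $v_{e''}=0$ for the other branch $e''$ leaving the same split. A change in the value of the first split then travels along the route and changes $F$. It changes no value $t_e$ off the route.

To *activate* a variable $z$, we open a route from its destination. If $z$ belongs to a branch $e$, we also fix $t_{e'}=1$ for its partner, if any, and impose the following conditions.

- If $z=v_e$, fix $w_e=1$.
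- If $z$ is $p_e$, $q_e$ or $a_e$, fix $v_e=1$.
- If $z$ is a control, make $e$ transparent, and arrange $g_e=0$ for $z=p_e$ or $g_e=1$ for $z=q_e$.

The last condition is met by fixing the one or two co-ordinates which determine $g_e$. This causes no conflict, since the partners already fixed feed later splits. We obtain a plain context of bounded order, throughout which flipping $z$ flips $F$. For $z=q_e$ there is also *clamped activation*, in which the third condition is replaced by $p_e=1$.

The *guards* of $e$ are the variable $v_e$ and, if $e$ has a partner $e'$, the variable $b_{e'}$. They have the same destination as $e$. Under clamped activation of $q_e$, adding $\alpha$ to $q_e$ and $\beta$ to a guard changes $F$ by

$$
\alpha+\alpha\beta+c\beta, \tag{3}
$$

where $c$ is the initial value of $w_e$ for the first guard, and of $t_e$ for the second. If the destination is a split, its value changes by the same amount.

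Regard the splits as the vertices of an undirected graph, joined by the branches other than taps. This graph has maximum degree at most 4. Locate each branch, with its variables and co-ordinates, at the split which it leaves, and locate $x_i$ at its destination. An activation fixes only co-ordinates within distance 6, and the changes just described alter only such co-ordinates. Call two objects *far apart* if their distance exceeds 12. Variables which are pairwise far apart can therefore be activated together, and their effects on $F$, including those in (3), add. Each object is far from all but $O(1)$ others.

From now on, $D$ is a circuit with at most $m+r$ gates whose distance from $F$ is

$$
\delta\le 2^{-K(r+1)}.
$$

We shall show that $D$ has at least $m$ gates and computes $F$.

**Lemma 2.4** *Let $Y$ be a set of $O(r+1)$ variables. Every context of order $O(r+1)$ contains an input at which $D$ and $F$ have the same restriction to $Y$. Given two such contexts, both plain, the two inputs can be chosen to have the same controls.*

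**Proof:** The inputs at which the restrictions differ have measure at most $2^{|Y|}\delta$. For large $K$, they make up less than half of the context. Given two plain contexts, impose on each the conditions which the other places on controls. Choose the controls uniformly subject to these conditions, and then choose the remaining co-ordinates uniformly in each context. Each of the two inputs is uniform in its context, so with positive probability both are suitable. □

In particular, $D$ depends on every variable. In what follows, we describe restrictions only up to complementation.

**Lemma 2.5** *Let $e$ be a branch.*

*(a) Let $y\in\{p_e,q_e\}$, and let $z$ be any variable other than $p_e,q_e$. There are inputs $\xi,\xi'$ with the same controls such that the restriction of $D$ to $\{y,z\}$ at $\xi$ is $z$, while flipping $y$ at $\xi'$ flips $D$.*

*(b) There are two inputs with the same controls at which the restrictions of $D$ to $\{p_e,q_e\}$ are $p_eq_e$ and $q_e$, respectively.*

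**Proof:** By Lemma 2.4, it is enough to find plain contexts of bounded order in which $F$ behaves in these ways.

For $\xi'$, activate $y$. For $\xi$, suppose first that $z$ is $a_e$, $v_e$ or $b_e$. Activate $z$, make $e$ transparent, and fix $g_e$ so that $y$ does not affect the probe. For any other $z$, activate $z$ along a route avoiding $e$, by Lemma 2.3, and fix $v_e=0$.

For (b), activate $a_e$, and take $g_e=0$ in one context and $g_e=1$ in the other. □

### 2.4 Locating the probes

Without increasing the size of $D$, we may suppose that every gate has a path to the output and that its operation depends on both arguments. Each gate is then of *AND type* or of *XOR type*, up to complementation of its inputs and output.

Distribute the value of each node of fan-out $\varphi$ by means of $\varphi-1$ two-way *forks*, each having two outgoing *arms*. If $D$ has $|D|$ gates, then it has $2|D|$ wires, leaving $N+|D|-1$ nodes. By (2), the number of forks is

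$$
|D|-N+1\le\mu+r. \tag{4}
$$

Cutting at the forks divides $D$ into *trees*, possibly with no gates. The root of a tree feeds a fork or is the output. Its leaves are variables and arms, and each variable or arm occurs exactly once in the whole forest. If a variable lies below a vertex of a tree, then it influences $D$ only through that vertex. It does not influence the other leaves of its tree, because $D$ is acyclic.

Call a tree *pure* if all its leaves are controls. The output tree is not pure. For a control $y$ in a pure tree, let $A(y)$ be the set whose only member is that tree. For any other control $y$, define its *site* to be the lowest vertex above $y$ which has a non-control leaf below it, and let $A(y)$ be the set of non-control leaves below the site. Put $A(e)=A(p_e)\cup A(q_e)$.

**Lemma 2.6** *The sets $A(e)$ are pairwise disjoint and contain no data variables.*

**Proof:** Two sites above a common leaf are comparable. So if the lemma fails, there are a control $y$, of a branch $e$, and a variable $z\notin\{p_e,q_e\}$, such that $z$ lies in the same pure tree as $y$ or below the site of $y$. Let $T$ be the largest subtree which contains $y$ and has only controls as leaves. Take $\xi,\xi'$ from Lemma 2.5(a).

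If $z$ lies in $T$, then the value of $T$, restricted to $\{y,z\}$ at $\xi$, must be $z$. So flipping $y$ does not change it.

Otherwise, the gate at the site of $y$ has $T$ as one input and has $z$ below the other. Its restriction at $\xi$ must be $z$. Hence the other input takes both values as $z$ varies, and for neither value does $y$ affect the gate. The operation of the gate depends on both arguments, so again flipping $y$ does not change the value of $T$.

Since $\xi'$ has the same controls, flipping $y$ does not change $T$ at $\xi'$ either. This contradicts the choice of $\xi'$. □

Thus the members of the sets $A(e)$ are arms and pure trees. Give weight $2/3$ to each pure tree and to each arm of its fork, and weight 1 to every other arm. The total weight is twice the number of forks. Call $e$ *regular* if $A(e)$ consists of a single arm of weight 1.

**Proposition 2.7** *The circuit $D$ has at least $m$ gates, and all but at most $6r$ branches are regular. For each regular $e$, some subtree has as its leaves exactly $p_e$, $q_e$ and the arm in $A(e)$. Up to complementation it computes*

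$$
(u_e\vee p_e)\wedge q_e ,
$$

*where $u_e$ is the function carried by that arm, or its complement.*

**Proof:** Suppose that $A(e)$ were a single object of weight $2/3$. Then $p_e$ and $q_e$ would lie below a vertex whose value depends only on controls. For fixed controls, all non-constant restrictions of $D$ to $\{p_e,q_e\}$ would agree up to complementation, contrary to Lemma 2.5(b).

Hence $A(e)$ has weight at least $4/3$ unless $e$ is regular. If there are $I$ irregular branches, Lemma 2.6 and (4) give

$$
2\mu+I/3\le 2(|D|-N+1)\le 2\mu+2r .
$$

So $|D|\ge m$ and $I\le6r$.

Now let $e$ be regular, and consider the subtree below the higher of the sites of $p_e$ and $q_e$. It has just one non-control leaf, and by Lemma 2.6 it contains no other controls. By Lemma 2.5(b), we can define $u_e$ so that the subtree computes $p_eq_e+c_0$ when $u_e=0$, and $q_e+c_1$ when $u_e=1$. It remains to show that $c_0=c_1$.

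The subtree has two gates. The lower one cannot combine $p_e$ and $q_e$, because the two restrictions are neither equal nor complementary. Suppose that it combines the arm with $q_e$. When $u_e=1$ it takes both values as $q_e$ varies, and yet the upper gate ignores $p_e$. This is impossible. So the lower gate combines the arm with $p_e$. When $u_e=0$ it takes both values as $p_e$ varies, and the upper gate ignores it if $q_e=0$. Therefore $q_e=0$ fixes the value of the upper gate, and $c_0=c_1$. □

We now regard each of these subtrees as a single leaf, the *leaf $e$*, and we say that $q_e$ is *its variable*. When $p_e=1$, its value is $q_e$, up to complementation. These leaves, together with the data variables, are the *named leaves*.

An arm is *loose* if it does not belong to a regular branch. There are at most

$$
2(\mu+r)-(2\mu-6r)=8r
$$

loose arms. A tree is *clean* if it feeds a fork, neither arm of that fork is loose, and none of its leaves is a loose arm. At most $16r+1$ trees are unclean.

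All leaves of a clean tree are named. Indeed, by Lemma 2.6, a tree containing a control of an irregular branch either has a loose arm as a leaf or is pure, and the arms of the fork of a pure tree are loose.

### 2.5 Reading the wires

Our next aim is to show that $u_e$ is close to $g_e$ for all but $O(r+1)$ branches. Say that $e$ is *visible* at an input if flipping $a_e$ there flips $F$. Neither visibility nor the values $u_e,g_e$ depend on $p_e,q_e$.

**Lemma 2.8** *Suppose that $e$ is regular and visible at $\xi$, and that $D$ and $F$ have the same restriction to $\{p_e,q_e\}$ at $\xi$. Then $u_e(\xi)=g_e(\xi)$. Consequently, for regular $e$, the inputs at which $e$ is visible and $u_e\ne g_e$ have measure at most $4\delta$.*

**Proof:** The restriction of $F$ is $p_eq_e$ or $q_e$ according as $g_e$ is 0 or 1. By Proposition 2.7, a non-constant restriction of $D$ is determined in the same way by $u_e$. □

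**Lemma 2.9** *Let $e$ feed a split, let $d$ be a regular branch leaving that split, and let $z$ be a guard of $e$. At some input with $e$ and its partner (if any) clamped, the restriction of $u_d$ to $\{q_e,z\}$ depends on both variables.*

**Proof:** Use clamped activation of $q_e$ along the standard route of $d$, and clamp the partner. Apply Lemma 2.4 with $Y=\{q_e,z,p_d,q_d\}$. The route stays open as $q_e$ and $z$ vary, so $d$ stays visible. By Lemma 2.8, $u_d=g_d$ at these four inputs. Now use (3). □

Lemma 2.8 does not exclude errors in $u_e$ which occur only when $e$ is invisible. Such errors could arise if $u_e$ depended on the variables governing visibility, so we must locate those variables in $D$. Call a regular branch $e$ *sound* if its guards lie in the same tree as the leaf $e$.

**Lemma 2.10** *All but $O(r+1)$ branches are regular and sound.*

**Proof:** We first examine a clean tree $T$. Let the arms of its fork belong to the regular branches $d,d'$. When these are clamped, $D$ ignores the variable of every leaf of $T$.

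Suppose that, for some such variable, $d,d'$ are not the two branches leaving its destination. By Lemma 2.3, we can activate the variable with $d,d'$ clamped, using clamped activation in the case of a control. (The leaf is neither $d$ nor $d'$, since $D$ is acyclic.) Lemma 2.4 then gives a contradiction. So all leaves of $T$ have the same destination, namely the split which $d$ and $d'$ leave.

Now let $e$ be regular, with a guard $z$, and suppose that $T$ contains the leaf $e$ or the leaf $z$. The only branches which can be leaves of $T$ are $e$ and its partner. When these are clamped, $u_d$ depends only on the variables of the leaves of $T$. By Lemma 2.9, $T$ contains both $e$ and $z$.

It follows that each regular but unsound $e$ has a guard $z_e$ such that the leaves $e$ and $z_e$ lie in two different unclean trees.

Let $\Lambda$ be the set of regular branches whose arms leave the forks of unclean trees, so that $|\Lambda|=O(r+1)$. Suppose that there are $32r+4$ regular unsound branches which are far from one another and from all members of $\Lambda$. Clamp the members of $\Lambda$, and use clamped activation of $q_e$ for each chosen branch $e$. Let $Y$ consist of the corresponding variables $q_e$ and $z_e$. By Lemma 2.4, there is an input in this context at which $D$ and $F$ have the same restriction to $Y$.

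As $Y$ varies, the root of every clean tree stays constant. This follows by induction in topological order: such a tree contains no variable of $Y$, and each of its probes is either clamped or fed by a clean tree. Consequently, the root of an unclean tree is determined by the variables of $Y$ in that tree and the roots of earlier unclean trees.

Colour the unclean trees red and blue so that at least half of the pairs $\{q_e,z_e\}$ receive both colours. A random colouring shows that this is possible. Fix the variables of the other pairs, and form the matrix of values of $(-1)^D$, with rows indexed by the red assignments and columns by the blue ones.

We apply the rank method of communication complexity [14]. Each list of values for the unclean roots occurs on a product of a set of rows and a set of columns. On this product $D$ is constant, since the output tree is unclean. So the matrix has rank at most $2^{16r+1}$. On the other hand, by (3) and additivity, it is an inner product matrix $\big((-1)^{\sum\alpha_i\beta_i}\big)$ on at least $16r+2$ pairs, up to the signs of its rows and columns. Its rows are orthogonal, so its rank is at least $2^{16r+2}$, a contradiction.

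A maximal family of branches of the kind chosen therefore has $O(r+1)$ members. Every regular unsound branch is within distance 12 of this family or of $\Lambda$. With Proposition 2.7, this gives the result. □

Call $e$ *reliable* if every branch on its standard route is regular and sound. Each branch lies on $O(1)$ standard routes, so all but $O(r+1)$ branches are reliable.

**Proposition 2.11** *If $e$ is reliable, then $u_e$ is within distance $2^{10}\delta$ of $g_e$.*

**Proof:** Let $e=e_0,\dots,e_h$ be the standard route, where $h\le2$. Let $Z$ consist of the guards of these branches and the controls of $e_1,\dots,e_h$. Only $e_0$ can have a partner, so $|Z|\le8$.

By construction, $g_e$ does not depend on $Z$. Neither does $u_e$. To see this, let $T_i$ be the tree containing the leaf $e_i$. By Lemma 2.9, there is a directed path in $D$ from $T_{i-1}$ to $T_i$. By soundness, each variable of $Z$ lies in some $T_i$. A path from such a variable to the arm of $e$, which enters $T_0$, would therefore close a cycle.

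Starting from any input, we can make $e$ visible by changing only $Z$. Make $e_1,\dots,e_h$ transparent and put $v_{e_i}=1$ for $i<h$. If $e$ has a partner $e'$, choose $b_{e'}$ so that $t_{e'}=1$. Flipping $a_e$ now flips $w_{e_h}$. It may also affect other taps, but these do not depend on $v_{e_h}$. So one of the two values of $v_{e_h}$ makes $e$ visible.

Thus $e$ is visible on at least a fraction $2^{-8}$ of the inputs at which $u_e\ne g_e$. Now apply Lemma 2.8. □

### 2.6 From approximate to exact agreement

**Lemma 2.12** *In any tree, fix all the unnamed leaves and any of the named ones. The root is then a polynomial of degree $O(1)$ in the values of the remaining leaves.*

**Proof:** Consider two named leaves of the tree which are far apart, and activate both their variables. By Lemma 2.4, some restriction of $D$ to these two variables is their sum. They influence $D$ only through their lowest common ancestor, each through one of its inputs. This gate must therefore be of XOR type.

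Now expand the root as a polynomial. At a gate of XOR type, each non-constant monomial comes from just one input. By induction, any two leaves in a common monomial have a lowest common ancestor of AND type. So no two of them are far apart, and there are $O(1)$ of them. □

We use the standard fact that a non-zero Boolean function of degree at most $\Delta$ equals 1 on at least a fraction $2^{-\Delta}$ of its inputs. This is the minimum distance of the Reed–Muller code [17].

**Proof of Theorem 2.2:** Part (i) was proved in Section 2.2, and (ii) follows from Proposition 2.7. For (iii), we must show that $D$ computes $F$.

Let $U$ be the set of trees whose forks have an arm not belonging to a reliable branch. Let $W$ be the set of controls of unreliable branches. Both sets have size $O(r+1)$. Order the trees topologically. We prove two statements about each tree $T$, by induction.

1. Its root has degree at most $\Delta$ in the co-ordinates, for a single bound $\Delta=O(r+1)$ with $\Delta\ge4$.
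2. If the arm of a reliable branch $e$ leaves the fork of $T$, then $u_e=g_e$ identically.

Let $S$ consist of $T$ and the earlier trees in $U$. A *guess* assigns a value to each variable in $W$ and to the root of each tree in $S$. Substitute the guessed values into the leaves of a tree in $S$. The only leaves left undetermined are data variables and reliable branches. By the second statement for earlier trees, all of these have degree at most 4 in the co-ordinates. By Lemma 2.12, the substituted tree computes a polynomial of degree $O(1)$.

Since $D$ is acyclic, the guess is correct exactly when the variables of $W$ have their guessed values and each substituted tree returns its guessed value. The indicator of this event is a product of $O(r+1)$ polynomials of degree $O(1)$. The root of $T$ is the sum of these indicators over the guesses which assign it the value 1. This proves the first statement, with a bound independent of the position of $T$.

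For $e$ as in the second statement, $u_e+g_e$ has degree at most $\Delta$. By Proposition 2.11, it equals 1 on a fraction at most $2^{10}\delta$ of the inputs. For large $K$ this is less than $2^{-\Delta}$, so $u_e+g_e$ vanishes. The induction is complete.

Applying the first statement to the output tree shows that $D+F$ has degree at most $\Delta$. It equals 1 on a fraction $\delta<2^{-\Delta}$ of the inputs, so it too vanishes. □

## 3 Specification Numbers

Throughout this section $F$, $m$ and $K$ are as in Theorem 2.2, and $N$ is the number of variables.

### 3.1 Upper bounds

Isolation turns the usual counting argument for approximate learning [6] into one for exact specification.

**Theorem 3.1** *Let $r\ge0$, $H=H(N,m+r)$, $\gamma=2^{-K(r+1)}$ and $0<\eta<1$. Draw*

$$
\ell\ge 8\gamma^{-1}\ln(|H|/\eta)
$$

*examples independently and uniformly. With probability at least $1-\eta$, they specify $F$ in $H$. On the same event, if fewer than $\gamma\ell/4$ of their labels are altered in any way, then $F$ remains the unique member of $H$ with fewest disagreements.*

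**Proof:** Let $h\in H$ differ from $F$. By Theorem 2.2 and Chernoff's bound, the probability that $h$ and $F$ disagree on fewer than $\gamma\ell/2$ of the examples is at most $e^{-\gamma\ell/8}$. Both claims follow by summing over $h$. □

For $M\ge N$, counting circuits gives $\log|H(N,M)|=O(M\log M)$. Together with Proposition 2.1, this yields the following.

**Corollary 3.2** *For $0\le r\le N$,*

$$
2^r\le\sigma_{H(N,m+r)}(F)\le 2^{O(r+1)}\,m\log m .
$$

*In this range, the specification number is polynomially bounded in $m$ exactly when $r=O(\log m)$.* □

A learner which returns a smallest consistent circuit need not be told $m$. From $O(m\log m)$ random examples of $F$ it obtains, with high probability, a circuit for $F$, and hence by restriction a circuit which is correct on every input of $f$. This happens although it is exponentially unlikely that any example uses the assignment which restricts $F$ to $f$.

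### 3.2 A matching lower bound

We now show that, when $r=0$, a teacher can improve on random examples by no more than a constant factor. Our size bound $m$ is only a little larger than $N$, so we must fit an arbitrary sample while spending only one gate on most variables.

**Lemma 3.3** *Let $L$ be sufficiently large, and let $S\subseteq\{0,1\}^L$ be a labelled set of at most $(L\log L)/25$ points. There are positions $i\ne j$ such that no two oppositely labelled points of $S$ differ in exactly these two positions.*

**Proof:** Suppose that every pair of positions has such a pair of points. Then $k=|S|\ge L$. Call a vertex of the cube *heavy* if it has at least $L^{2/3}$ neighbours in $S$, and *light* otherwise.

Two vertices have at most two common neighbours. So for any $h$ vertices, their numbers of neighbours in $S$ sum to at most $k+h(h-1)$. For $h=\lceil 2k/L^{2/3}\rceil$ we have $h^2<k$. It follows that there are fewer than $h$ heavy vertices, and that their numbers of neighbours in $S$ sum to at most $2k$.

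We use a deletion argument going back to Hansel [10]. For each heavy vertex, choose a label at random, and delete every position in which flipping that vertex gives a point of $S$ with the chosen label. By convexity, the expected number of surviving positions is at least

$$
L\,2^{-2k/L}\ge L^{23/25}.
$$

Fix a choice leaving at least this many.

Form a graph on $S$ by joining two points when they differ in exactly two positions and both their common neighbours in the cube are light. If two oppositely labelled points differ in exactly two surviving positions, they are joined, since a heavy common neighbour would have deleted one of these positions. So the graph has $\Omega(L^{46/25})$ edges.

Two points differing in four positions have at most six common neighbours in this graph. For two points differing in two positions, any common neighbour in the graph is adjacent in the cube to one of the two vertices between them, and that vertex is light. Other pairs have no common neighbours. Thus every pair has at most $2L^{2/3}$ common neighbours, and

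$$
\sum_{x\in S}\binom{\deg x}{2}\le 2L^{2/3}\binom k2 .
$$

By convexity, the number of edges is $O(k^{3/2}L^{1/3})=L^{11/6+o(1)}$. Since $11/6<46/25$, this is a contradiction. □

We also need a theorem of Andreev [1] on partial functions (see also [18]). In the form we use, it states that there is an absolute constant $A$ such that every labelling of $k\ge2$ points of $\{0,1\}^L$ is consistent with a circuit of size at most $A(L+k/\log k)$.

**Theorem 3.4** *For every $c>0$ there is $c'>0$ such that, if $N$ is sufficiently large and $M\ge(1+c)N$, then*

$$
\tau(H(N,M))\ge c'N\log N .
$$

**Proof:** Put $L=\lceil\varepsilon N\rceil$, where $\varepsilon>0$ is a small constant. Take any labelled set of at most $(L\log L)/25$ points of $\{0,1\}^N$.

While more than $L$ positions remain, choose two by Lemma 3.3 and replace them by their sum. This costs one gate. It identifies only points differing in exactly these two positions, so the labelling remains well defined.

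After $N-L$ steps, Andreev's theorem fits the remaining labelled set with $O(L)$ gates. The total is $N+O(\varepsilon N)$, which is at most $(1+c)N$ if $\varepsilon$ is small enough. □

**Corollary 3.5** *Every member of $H(N,m)$ has specification number $\Omega(m\log m)$, and*

$$
\sigma_{H(N,m)}(F)=\Theta(m\log m).
$$

**Proof:** We have $N=\Theta(m)$ and $m\ge12N/11-1$. The lower bound follows from Theorem 3.4 and Proposition 1.1, and the upper bound from Corollary 3.2. □

## 4 Conclusions and Further Work

With linearly many auxiliary inputs and gates, every circuit becomes one whose function is a constant distance from all other functions of no greater complexity. A circuit known to have at most that many gates can therefore be tested for exact agreement with this function, to any fixed confidence, on a constant number of random inputs. Ruling out all incorrect circuits at once takes $\Theta(m\log m)$ examples. The dependence on spare gates is exponential, and this cannot be avoided.

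These results concern the padded function and its examples. They do not bound the specification number of the original function on its own inputs. The main question left open is how far the number of auxiliary inputs can be reduced. Our proof determines the circuit complexity of $F$ exactly, so a construction of the same kind with $o(m)$ inputs would have to prove a superlinear circuit lower bound.

We have not tried to make $K$ small, and we make no claim that a consistent circuit of size $m$ can be found efficiently from the sample. The proof also relies on parity gates having unit cost. It would be interesting to know whether isolation at constant distance can be achieved with AND, OR and NOT gates alone, or for networks of threshold units of unrestricted depth.
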